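# An Entropy-Optimal Universal Generator for Discrete T-concave Distributions, and a Nearly Optimal One for Continuous Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leydold's universal generator needs only the mode and the total mass of a T-concave distribution. Its expected number of evaluations is bounded, but it spends on average four or eight uniform random numbers per variate. We show that the randomness can be reduced to the minimum while the expected number of evaluations stays bounded. Fix $-1<c<0$ and assume exact real arithmetic. Given the mode and the total mass, one algorithm generates every discrete $T_c$-concave distribution with exactly the Knuth–Yao minimum of random bits. Its expected number of evaluations is bounded in terms of $c$ alone, and its expected time is $O(1+H)$, where $H$ is the entropy. For continuous distributions rounded to a grid, the same holds with an excess of bits that tends to zero with the grid width. This excess cannot be removed, and in the discrete case the number of evaluations cannot be bounded in the worst case.

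**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Random number generation

**Additional Key Words and Phrases:** universal method, T-concave distributions, log-concave distributions, random bit model, Knuth–Yao trees

## 1. INTRODUCTION

When the distribution changes from one call to the next, a generator cannot afford to build tables. Devroye [1984; 1987] met this need for log-concave distributions with hat functions that depend only on the mode and the value there. Leydold [2001] treated a larger class, defined as follows [Hörmann 1995].

Fix $-1<c<0$. A function $f\ge0$ is *$T_c$-concave* if $f^c$ is convex, where $0^c=\infty$. A probability vector $(p_i)_{i\in\mathbb Z}$ is $T_c$-concave if its support is an interval of integers on which $p_i^c$ is convex. Log-concave distributions are $T_c$-concave for every such $c$.

**Theorem 1** (Leydold [2001], Theorems 4, 6 and 11). *Let $f$ be an integrable $T_{-1/2}$-concave function with mode $\mu$. The region $\mathcal A=\{(v,u):0<u\le\sqrt{f(v/u+\mu)}\}$ lies in the rectangle*
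$$|v|\le \Big(\int f\Big)\Big/\sqrt{f(\mu)},\qquad 0\le u\le\sqrt{f(\mu)},$$
*whose area is $4|\mathcal A|$. If the c.d.f. at $\mu$ is known, a rectangle of area $2|\mathcal A|$ suffices. Envelopes with the same area ratios exist for $T_{-1/2}$-concave probability vectors.*

*Remark 1.* Rejection from these envelopes needs a bounded expected number of evaluations, and on average 8 or 4 uniform random numbers. Leydold's mirror principle lowers 8 to 5.66. Leydold [2003] extends the approach to other values of $c$.

To ask how little randomness suffices, we count fair random bits. Logarithms are to base 2, $H(p)$ is the entropy, and $b_k(y)=\lfloor2^ky\rfloor\bmod 2$. A *halting string* of a generator is the complete sequence of bits read in a terminating run.

**Theorem 2** (Knuth and Yao [1976]). *If a generator reads $R$ bits and returns $X$ with distribution $p$, then*
$$\mathbb P(X=i,\ R\le k)\le2^{-k}\lfloor2^kp_i\rfloor\qquad\text{for all }i,k.$$
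*Equality holds throughout if and only if, for all $i$ and $k$, exactly $b_k(p_i)$ halting strings have length $k$ and output $i$. Such generators exist. For them $\mathbb ER=K(p)$, where*
$$K(p)=\sum_{i,k}k\,b_k(p_i)2^{-k},\qquad H(p)\le K(p)\le H(p)+2 .$$

These generators are called *entropy-optimal*. They minimize $\mathbb P(R>k)$ for every $k$. If $H(p)<\infty$, every other generator has $\mathbb ER>K(p)$.

*Remark 2.* The usual implementation of Theorem 2 scans the digits of the whole probability vector [Sinha Roy et al. 2013]. The compact methods of Saad et al. [2020] and Draper and Saad [2025] use at most $H+6$ and $H+2$ bits on average, and they also read the whole vector.

Other methods require the c.d.f. These include the interval algorithm of Han and Hoshi [1997] and the amortized method of Draper et al. [2026]. Closest to our aim is the entropy-optimal generator of Saad and Lee [2025], which evaluates a finite-precision c.d.f. along a binary search.

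Rejection has been analysed in the bit model by Devroye and Gravel [2017]. Bodini and Durand [2026, Proposition B.1] use Devroye's discrete hat to generate standard log-concave laws, with parameters polynomial in $n$, from $O(\log n)$ expected bits. We know of no earlier universal generator that is entropy-optimal and makes a bounded expected number of evaluations of $p$.

In this paper we construct such a generator for all discrete $T_c$-concave distributions (Theorem 8). Like the generator from Theorem 1, it is given only the mode, the total mass and a routine that evaluates a multiple of $p$. The c.d.f. at the mode is not needed. For a $T_c$-concave density $f$ and a grid of width $w$ with $\varepsilon=wf(\mu)\le1/2$, we generate the grid cell exactly with at most $O(\varepsilon\log^2(1/\varepsilon))$ expected bits above the optimum (Theorem 7). Section 4 shows two limits of these results.

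Throughout, evaluations are exact. Real arithmetic, comparisons, floors, powers, logarithms and reading a bit each cost one operation. The bits are the only source of randomness. The letter $C$ denotes constants that depend only on $c$ and may change from line to line.

## 2. CONTINUOUS DISTRIBUTIONS

### 2.1 Binary layers

We want to generate $\lfloor X/w\rfloor$, where $X$ has a $T_c$-concave density $f$ with mode $\mu$. After rescaling and dividing by the known area, we may assume $w=1$ and $\int f=1$. We suppose $f(\mu)\le1$ and put
$$a=-c,\qquad \varphi=f^{-a},\qquad k_0=\lceil\log(1/f(\mu))\rceil,\qquad N=2^{k_0}.$$
Thus $1/N\le f(\mu)<2/N$. An integer $k\ge k_0$ is called a *level*, and we always write $j=k-k_0$. With $L_k=\{x:b_k(f(x))=1\}$ we have
$$f=\sum_{k\ge k_0}2^{-k}\mathbf 1_{L_k},\qquad \sum_{k\ge k_0}2^{-k}|L_k|=1. \tag{1}$$
Decomposition by digits goes back to Marsaglia [1963].

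We shall fill each $L_k$ with dyadic intervals, that is, intervals $[i2^h,(i+1)2^h)$ with $i,h\in\mathbb Z$. A pair $(J,k)$ has *area* $|J|2^{-k}$. If this area is $2^{-\ell}$ and $|J|\ge1$, the pair can be selected with $\ell$ bits, and a unit cell of $J$ with $k-\ell$ further bits. The total is $k$, whatever the length of $J$. Hence an interval of length at least 2 on which the digit is still uncertain can be halved and reconsidered later without wasting a bit. This allows us to work with bounds for $f$ in place of most of its values.

### 2.2 A universal envelope

The following hat takes the place of the rectangle in Theorem 1. Let $D=2/(1-2^{-a})$.

**Lemma 3.** *For $y=|x-\mu|>0$ we have $f(x)\le1/y$ and $f(x)\le N^{-1}(DN/y)^{1/a}$.*

*Proof.* The first bound holds because $f$ is monotone on each side of $\mu$ and $\int f\le1$. It gives $f(\mu\pm2N)\le f(\mu)/2$, that is, $\varphi(\mu\pm2N)\ge2^a\varphi(\mu)$. For $y\ge2N$, convexity and $\varphi(\mu)>(N/2)^a$ yield
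$$\varphi(x)\ge\frac{y}{2N}(2^a-1)\varphi(\mu)\ge\frac{N^ay}{DN}.$$
For $y<2N$ the second bound follows from $f<2/N$ and $D>4$. ∎

Define the *entry stage* of level $k$ by
$$\ell_k=\max\{0,\lfloor(1-a)j-\log D\rfloor\}.$$
By Lemma 3, $f(x)\ge2^{-k}$ implies $|x-\mu|\le2^{k-\ell_k}$. So $L_k$ is covered by three *initial intervals*: the dyadic interval of length $2^{k-\ell_k}$ that contains $\mu$, and its two neighbours. We record three immediate facts.

* We have $\ell_k\le j$, so initial intervals have length at least 1.
* If $\ell_k\le\ell$, then $j\le C(\ell+1)$.
* At most $C_0=\lceil(1+\log D)/(1-a)\rceil$ levels have the same entry stage.

Let $Z_k$ be the set of endpoints of the intervals $\{f\ge\theta\}$, where $\theta$ runs through the multiples of $2^{-k}$ in $(0,f(\mu)]$. Let $\Lambda_k(\ell)$ be the number of dyadic intervals of length $2^{k-\ell}$ whose closure meets $Z_k$. Put $\eta=\frac{1-a}{2(1+a)}$, so that $0<\eta<1/2$.

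**Lemma 4.** *For all $\ell\ge0$,*
$$\Lambda_k(\ell)\le8\cdot2^j\qquad\text{and}\qquad \Lambda_k(\ell)\le2+C\,2^{\ell/2-\eta|2j-\ell|}.$$

*Proof.* We have $|Z_k|\le2\cdot2^kf(\mu)\le4\cdot2^j$, and each point lies in at most two of the closed intervals. This proves the first bound, which implies the second when $2j\le\ell$.

Let $2j>\ell$ and $y>0$. At most $2+2y2^{\ell-k}$ of the closed intervals meet $[\mu-y,\mu+y]$. At most $2^k(f(\mu-y)+f(\mu+y))$ points of $Z_k$ lie outside that set. By Lemma 3,
$$\Lambda_k(\ell)\le2+2(y/N)2^{\ell-j}+4\cdot2^j(DN/y)^{1/a}.$$
Now take $y/N=2^{a(2j-\ell)/(1+a)}$. ∎

### 2.3 A hat and a squeeze on blocks

At stage $\ell=0,1,\dots$ we examine *candidates* $(J,k)$ of area $2^{-\ell}$. A test tries to supply bounds $f_-\le f\le f_+$ on $J$. The candidate is *decided* if $\lfloor2^kf_-\rfloor=\lfloor2^kf_+\rfloor$. If this integer is odd, then $J\subseteq L_k$ and we call the candidate a *tile*. If it is even, $J$ is disjoint from $L_k$.

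Put $B=2^{\lfloor\ell/5\rfloor}$. The *block* of a candidate is the dyadic interval $I\supseteq J$ of length $M=B|J|$. A block is *central* if its distance from $\mu$ is less than $M$. At most three blocks of a given length are central.

**Direct test** (used when $|J|=1$). Evaluate $f$ at the endpoints of $J$. Let $f_-$ and $f_+$ be the least and the greatest of these values, including $f(\mu)$ if $\mu\in J$.

**Block test** (used when $|J|\ne1$). If the block is central, the candidate is undecided. Otherwise let $I=[u,u+M)$ lie to the right of $\mu$; the left side is treated by reflection. Evaluate $f$ at $u-M$, $u$ and $u+M$.

If $f(u+M)<2^{-k}$, take $f_-=0$ and $f_+=f(u)$. Otherwise put $\Delta'=\varphi(u)-\varphi(u-M)$ and $\Delta=\varphi(u+M)-\varphi(u)$. Then $0\le\Delta'\le\Delta<\infty$, and by convexity
$$s(x):=\Big(\varphi(u)+\Delta\frac{x-u}{M}\Big)^{-1/a}\le f(x)\le\Big(\varphi(u)+\Delta'\frac{x-u}{M}\Big)^{-1/a}=:h(x) \tag{2}$$
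on $\bar I$. Let $f_+$ be the value of $h$ at the left end of $J$, and $f_-$ the value of $s$ at its right end.

Secant bounds of the form (2) are those of derivative-free adaptive rejection sampling [Gilks 1992]. The three evaluations are shared by all candidates of the same level in the block.

**Algorithm TILE**

```
Require: c, normalized f, mode μ, last stage ℓ* (possibly ∞)
   /* Setup */
1: k0 ← ⌈log(1/f(μ))⌉, d ← 0, List ← empty.
   /* Generator */
2: for ℓ = 0, 1, ..., ℓ* do
3:    if ℓ > 0 then d ← 2d + (random bit).
4:    Replace each (J,k) in List by (left half of J, k), (right half of J, k).
5:    For each k with ℓ_k = ℓ, append (J,k) for the three initial intervals J.
6:    Test all candidates and remove the decided ones from List.
      Let τ_0, ..., τ_(n-1) be the tiles among them.
7:    if d < n then return τ_d, else d ← d − n.
8: return failure.
```

Lines 3 and 7 are the standard walk down a Knuth–Yao tree [Sinha Roy et al. 2013], applied here to tiles. The lists and tiles of each stage do not depend on the random bits.

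### 2.4 The number of undecided candidates

Let $v_{\ell,k}$ be the number of candidates of level $k$ left undecided at stage $\ell$, and let $v_\ell=\sum_kv_{\ell,k}$.

**Lemma 5.** *The block of an undecided candidate of level $k$ is central, or its closure meets $Z_k$. Moreover,*
$$v_{\ell,k}\le C\,2^{\ell/2-\eta|2j-\ell|}+C\sqrt{\ell+1}\;2^{7\ell/15},\qquad v_\ell\le C\,2^{\ell/2}. \tag{3}$$

*Proof.* We may assume $\ell_k\le\ell$. If the direct test leaves $J$ undecided, then $\lfloor2^kf\rfloor$ is not constant on $\bar J$, so $\bar J$ meets $Z_k$. In that case Lemma 4 bounds $v_{\ell,k}$.

Consider the block test. Central blocks contain at most $3B$ candidates. By symmetry it suffices to treat the noncentral blocks to the right of $\mu$. Write them as $[u_n,u_{n+1})$, $n\ge1$, so that $u_n-\mu\ge nM$. Put
$$t_n=\lfloor2^kf(u_n)\rfloor-\lfloor2^kf(u_{n+1})\rfloor .$$
If $t_n=0$, all candidates in block $n$ are decided. This is clear when $f(u_{n+1})<2^{-k}$. Otherwise it holds because $s$ and $h$ take values in $[f(u_{n+1}),f(u_n)]$. If $t_n>0$, the closed block meets $Z_k$. This proves the first assertion.

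Let $n_1<\dots<n_r$ be the indices with $t_n>0$. We allow $B$ undecided candidates for each of the first two and for the last. Call the remaining indices, if there are any, *regular*. Regular blocks are tested with (2). Put $\Delta_n=\varphi(u_{n+1})-\varphi(u_n)$ for $n<n_r$, and $\kappa_n=1-\Delta_{n-1}/\Delta_n$ for $n_2<n<n_r$.

*Step 1: the $\kappa_n$ have a small sum.* Since $t_{n_1}+t_{n_2}\ge2$, we have $f(u_1)-f(u_{n_2+1})>2^{-k}$. The $\Delta_n$ are nondecreasing, so the mean value theorem for $t\mapsto t^{-a}$ gives
$$n_2\Delta_{n_2}\ge\varphi(u_{n_2+1})-\varphi(u_1)\ge a f(\mu)^{-1-a}2^{-k}.$$
From $f(u_{n_2})\ge2^{-k}$ and Lemma 3 we get $n_2\le2^k/M\le2^\ell$. Also $\Delta_{n_r-1}\le\varphi(u_{n_r})\le2^{ak}$. Using $\kappa_n\le\ln(\Delta_n/\Delta_{n-1})$, we obtain
$$\sum_{n\text{ regular}}\kappa_n\le\ln\frac{\Delta_{n_r-1}}{\Delta_{n_2}}\le\ln\frac{2^\ell(2^kf(\mu))^{1+a}}{a}\le C(\ell+1). \tag{4}$$
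The last step uses $2^kf(\mu)<2^{j+1}$ and $j\le C(\ell+1)$.

*Step 2: each change of digit is located to within $\kappa_nM$.* Fix a regular $n$. Let $\theta$ be one of the $t_n$ multiples of $2^{-k}$ in $(f(u_{n+1}),f(u_n)]$. Let $x'$ solve $s(x')=\theta$, and let $x''$ be the last point of the closed block with $h(x'')\ge\theta$. By (2), the interval $E_\theta=[x',x'']$ contains $\sup\{x:f(x)\ge\theta\}$, which belongs to $Z_k$. Furthermore,
$$\Delta_{n-1}(x''-u_n)\le M(\theta^{-a}-\varphi(u_n))=\Delta_n(x'-u_n).$$
Hence $|E_\theta|\le\kappa_n(x''-u_n)\le\kappa_nM$. If a candidate $J$ in this block is undecided, then $f_-<\theta\le f_+$ for one of these $\theta$, and so $\bar J$ meets $E_\theta$.

*Step 3: counting.* If $\kappa_nB<1$, then $|E_\theta|<|J|$. An undecided $J$ is then one of the intervals counted by $\Lambda_k(\ell)$, or a neighbour of one. All such blocks together contribute at most $3\Lambda_k(\ell)$ candidates.

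If $\kappa_nB\ge1$, each $E_\theta$ meets at most $\kappa_nB+2\le3\kappa_nB$ closed candidate intervals. The block then contributes at most
$$\min(B,\,3B\kappa_nt_n)\le B\sqrt{3\kappa_nt_n}.$$
Let $y=\lceil(2^\ell/B)^{1/3}\rceil$. The blocks with $n\le y$ contribute at most $By$. By Lemma 3,
$$\sum_{n>y}t_n\le2^kf(u_{y+1})\le\frac{2^\ell}{yB}\le y^2 .$$
By (4) and the Cauchy–Schwarz inequality, the regular blocks with $n>y$ and $\kappa_nB\ge1$ contribute at most $C\sqrt{\ell+1}\,By$. Since $By\le2B^{2/3}2^{\ell/3}\le2\cdot2^{7\ell/15}$, Lemma 4 gives the first bound in (3).

Finally, sum over the at most $C(\ell+1)$ levels with $\ell_k\le\ell$. The first terms are bounded by two geometric series, and $(\ell+1)^{3/2}2^{7\ell/15}\le C2^{\ell/2}$. ∎

Let $\rho_\ell$ be the probability that TILE has returned no tile by the end of stage $\ell$. Put $\rho_{-1}=1$ and $v_{-1}=0$.

**Lemma 6.** *The following hold for every $\ell^*\le\infty$ and every stage $\ell\le\ell^*$.*

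1. *Each tile of stage $\ell$ is returned for exactly one bit string, and this string has length $\ell$.*
2. *We have $\rho_\ell\le2^{-\ell}(v_\ell+3C_0)\le C2^{-\ell/2}$.*
3. *The expected total number of evaluations is at most $C$.*
4. *Stage $\ell$ adds at most $C2^{-\ell}(v_{\ell-1}+1)^2\le C$ to the expected number of operations.*

*Proof.* Consider a level $k$ that has entered. After each stage, its tiles found so far and its undecided intervals are pairwise disjoint and together cover $L_k$. The tiles lie in $L_k$. By (1), the total area $A_\ell$ of the tiles of stages $0,\dots,\ell$ is at most 1. Put $A_{-1}=0$.

By induction, the strings of length $\ell$ that reach line 7 at stage $\ell$ correspond bijectively to the values $0\le d<2^\ell(1-A_{\ell-1})$. Since $A_\ell\le1$, there are at least as many values as tiles of this stage. This proves (1) of the lemma and shows $\rho_\ell=1-A_\ell$.

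The mass not yet tiled is covered by the undecided candidates and by the initial intervals of the levels that have not entered. Their total area is at most $2^{-\ell}v_\ell+3C_0\sum_{i>\ell}2^{-i}$. This proves part 2.

For part 3, note that blocks of level $k$ have length $2^{k-\lceil4\ell/5\rceil}$. By Lemmas 4 and 5, at most $3+\Lambda_k(\lceil4\ell/5\rceil)\le C2^{2\ell/5}$ of them contain an undecided candidate. Each gives rise to at most two blocks at the next stage. So the block tests of stage $\ell$, over all levels, need at most $C(\ell+1)2^{2\ell/5}$ evaluations.

Direct tests at stage $\ell$ concern only level $k=\ell$. There are at most $3+2v_{\ell-1,\ell}$ of them. By (3) with $j=\ell-k_0$, stage $\ell$ therefore needs at most
$$q_\ell=C(\ell+1)2^{7\ell/15}+C\,2^{\ell/2-\eta|\ell-2k_0|}$$
evaluations. Including the one at $\mu$, the expected total is at most
$$1+\sum_{\ell}\rho_{\ell-1}q_\ell\le1+C\sum_{\ell\ge0}\Big((\ell+1)2^{-\ell/30}+2^{-\eta|\ell-2k_0|}\Big)\le C .$$

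For part 4, the list stays sorted by level and position, so candidates that share a block are consecutive. Each of the at most $2v_{\ell-1}+3C_0$ candidates takes a bounded number of operations. Multiply by $\rho_{\ell-1}$ and use part 2. ∎

### 2.5 The generator

We stop TILE at $\ell^*=2k_0$ and treat the small remaining mass by rejection. The acceptance test uses random bisection, in the manner of Devroye and Gravel [2017].

Let $\mathcal R_0$ be the list left after stage $\ell^*$. For $g\ge1$, let $\mathcal R_g$ list the pairs $(J,k)$ with $\ell_k=\ell^*+g$ and $J$ initial. Members of $\mathcal R_g$ have area $2^{-\ell^*-g}$. Put $\beta=\lceil\log(v_{\ell^*}+3C_0)\rceil$, so that each list has at most $2^\beta$ members.

**Algorithm TILEC**

```
Require: c, p.d.f. f, area ∫f, mode μ, grid width w
   /* Setup */
1: Rescale to w = 1 and ∫f = 1.
   /* Generator */
2: Run TILE with ℓ* = 2·k0. If it returns (J,k), go to line 9.
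3: loop
4:    G ← number of random bits 0 before the first 1.
5:    Generate e uniformly on {1, ..., 2^β}.
6:    if R_G has an e-th member (J,k) then
7:       Replace J by a random half until the direct test decides (J,k).
8:       if (J,k) is a tile then go to line 9.
9: Replace J by a random half until |J| ≤ 1.
10: return the integer i with J ⊆ [i, i+1).
```

In line 7 the direct test is used whatever the length of $J$.

**Theorem 7.** *Let $X$ have a $T_c$-concave probability density $f$ with mode $\mu$, where $-1<c<0$. Let $w>0$ satisfy $\varepsilon=wf(\mu)\le1/2$, and let $P$ be the distribution of $\lfloor X/w\rfloor$. Then TILEC returns a variate with distribution exactly $P$, and the number $R$ of bits it reads satisfies*
$$K(P)\le\mathbb ER\le K(P)+C\varepsilon\log^2(1/\varepsilon).$$
*On average it makes at most $C$ evaluations of $f$ and at most $C(1+H(P))$ operations.*

*Proof.* After rescaling, $f(\mu)=\varepsilon$ and $k_0\ge1$.

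*Exactness.* We show that a uniform point of the final interval $J$ has density $f$. By Lemma 6, line 2 contributes the subdensity $\sum2^{-k}\mathbf 1_J$, summed over the tiles of stages $0,\dots,\ell^*$. By (1), the remainder of $f$ is
$$r=\sum_{g\ge0}\ \sum_{(J,k)\in\mathcal R_g}2^{-k}\mathbf 1_{J\cap L_k},\qquad\int r=\rho_{\ell^*}.$$
One pass through the loop picks each listed pair with probability $2^{\ell^*-\beta-1}$ times its area. By Lemma 4, the pair is still undecided after $t$ halvings with probability at most $8\cdot2^{j-t}$. So line 7 terminates almost surely, after at most $j+5$ halvings on average.

The halvings reveal the digits of a uniform point of the chosen interval, and the pass succeeds exactly when that point lies in $L_k$. Thus one pass produces the subdensity $2^{\ell^*-\beta-1}r$. The loop is entered with probability $\int r$, so it contributes exactly $r$.

*Cost of the loop.* The unconditional expected number of passes is at most $2^{\beta+1-\ell^*}$, which is at most $C/N$ by (3). In a pass, $\beta\le Ck_0$ and $j\le C(k_0+G)$, and line 9 reads at most $j$ bits after a success. Hence a pass costs on average at most $Ck_0$ bits, evaluations and operations, including line 9. By Wald's identity, the loop adds at most $Ck_0/N$ to each expectation. The $2k_0$ bits read before entering it add $2k_0\rho_{\ell^*}\le Ck_0/N$ to $\mathbb ER$.

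*Tiles with $|J|\ge1$.* Let line 2 return such a tile, and let $[i,i+1)\subseteq J$. The function $\lfloor2^kf\rfloor$ is an odd constant on $J$. Hence $\lfloor2^kP_i\rfloor$ is the same constant, and $b_k(P_i)=1$. The tile leads to output $i$ for exactly one halting string, of length $k$. Tiles of one level are disjoint, so each pair $(i,k)$ occurs at most once. These runs contribute at most $K(P)$ to $\mathbb ER$.

*Tiles with $|J|<1$.* If line 2 returns such a tile, then $k_0\le k<2k_0$, and $J$ lies in a unit interval left undecided by the direct test. By Lemma 4, these unit intervals have total area at most $8\cdot2^{j-k}=8/N$ for each level. Such runs read at most $2k_0$ bits, so they contribute at most $16k_0^2/N$.

Since $1/N\le\varepsilon$ and $k_0\le2\log(1/\varepsilon)$, the upper bound on $\mathbb ER$ follows. The lower bound is Theorem 2. By Lemma 6, the expected number of evaluations is at most $C$, and that of operations is at most $C(k_0+\mathbb ER)$. Finally, $H(P)\ge\log(1/\varepsilon)>k_0-1$ and $\mathbb ER\le H(P)+C$. ∎

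*Remark 3.* If the halving in line 9 is continued indefinitely, the intervals shrink to an exact variate with the rescaled density $f$. Further digits therefore need no further evaluations.

## 3. DISCRETE DISTRIBUTIONS

For a probability vector, one evaluation settles all digits of a cell. No candidate has to be cut below length 1, and the excess in Theorem 7 disappears.

Let $p$ be $T_c$-concave with mode $\mu$, normalized by its known sum. Interpolate $p_i^c$ linearly between consecutive points of the support. Call the result $\varphi$, and put $\varphi=\infty$ outside the convex hull of the support. Then $f=\varphi^{1/c}$ is $T_c$-concave, has mode $\mu$, and satisfies $f(i)=p_i$. It is convex between consecutive points of the support, so
$$\int f\le\sum_i\frac{p_i+p_{i+1}}2=1 .$$

We apply TILE to this $f$, without renormalizing it, and make one change. The direct test for $J=[i,i+1)$ now sets $f_-=f_+=p_i$, and thus always decides. All remaining tests are block tests with $|J|\ge2$. They evaluate $f$ only at integers, so each evaluation of $f$ is one evaluation of $p$.

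**Algorithm TILED**

```
Require: c, p.v. p_i, sum Σp_i, mode μ
   /* Setup */
1: Divide every evaluated value by Σp_i.
   /* Generator */
2: (J,k) ← TILE with ℓ* = ∞ and the discrete direct test.
3: Read log|J| random bits to choose I uniformly among the integers in J.
4: return I.
```

**Theorem 8.** *Let $p$ be a $T_c$-concave probability vector on $\mathbb Z$, where $-1<c<0$, with finite or infinite support. Given the mode and the total mass, TILED generates $p$ exactly and is entropy-optimal:*
$$\mathbb P(I=i,\ R=k)=b_k(p_i)2^{-k}\quad\text{for all }i,k,\qquad\mathbb ER=K(p).$$
*On average it makes at most $C$ evaluations of $p$ and at most $C(1+H(p))$ operations, setup included. The constant $C$ depends only on $c$.*

*Proof.* The proofs of Lemmas 3–5 need only $\int f\le1$, and the new direct test leaves nothing undecided. So these lemmas remain valid.

Redefine $L_k$ as the union of the cells $[i,i+1)$ with $b_k(p_i)=1$. Then $\sum_k2^{-k}|L_k|=1$. Every candidate interval is a union of unit cells, and the tests bound $p_i$ at all its integers. Hence the initial intervals cover $L_k$, tiles lie in $L_k$, and the other decided candidates avoid $L_k$. These are the only properties of the layers used in Lemma 6, which therefore also remains valid. In particular, TILED terminates almost surely and makes at most $C$ evaluations on average.

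Every candidate of level $k$ is decided by stage $k$. Thus an integer $i$ lies in exactly one tile of level $k$ if $b_k(p_i)=1$, and in none otherwise. If this tile belongs to stage $\ell$, exactly one string of $\ell$ bits selects it. Exactly one continuation of $\log|J|=k-\ell$ bits then selects $i$. So exactly $b_k(p_i)$ halting strings have length $k$ and output $i$. This proves exactness and optimality.

It remains to count operations. By Lemma 6, the stages up to $2k_0$ cost at most $C(1+k_0)$ on average. An undecided candidate of stage $\ell$ has $k>\ell$, and therefore $2j-\ell>\ell-2k_0$. For $\ell\ge2k_0$, summing the first bound in (3) over such levels gives
$$v_\ell\le C\,2^{\ell/2-\eta(\ell-2k_0)}+C(\ell+1)^{3/2}2^{7\ell/15}.$$
Hence $\sum_{\ell\ge2k_0}2^{-\ell}(v_\ell+1)^2\le C$, and the later stages cost at most $C$ in total. Line 3 costs at most $C(1+\mathbb ER)$ on average. The claim follows from $k_0<H(p)+1$ and $\mathbb ER\le H(p)+2$. ∎

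*Remark 4.* Every exact generator reads at least $H(p)$ bits on average. So for fixed $c$, the number of operations is also optimal up to a constant factor. The single choice $c=-1/2$ covers the discrete distributions of Theorem 1, including all log-concave ones.

## 4. COMPUTATIONAL LIMITS

If random bits are not counted, log-concave densities with known mode can be generated with a fixed number of evaluations [Devroye 2026]. No such bound is possible in Theorem 8.

**Theorem 9.** *Let a generator be entropy-optimal for all log-concave probability vectors with support $\{0,\dots,n-1\}$ and mode $0$, accessed by evaluations. Then on some such vector, some run makes at least $n/2-1$ evaluations.*

*Proof.* Suppose all runs make at most $q$ evaluations, where $2q+2<n$. Take a strictly decreasing, strictly log-concave probability vector $p$ with this support. Put $\tilde p=(1-\delta)p$, and obtain $p^{(r)}$ by adding $\delta$ to entry $r$ of $\tilde p$. For small $\delta>0$, all $n$ vectors $p^{(r)}$ are admissible inputs.

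Run the generator on $\tilde p$, declaring the sum to be 1. Until it evaluates entry $r$, the run agrees with the run on $p^{(r)}$. Since $q+1<n$, it never makes more than $q$ evaluations. Every run thus coincides with a run on one of the finitely many $p^{(r)}$, and the generator halts almost surely.

Given any one or two halting strings, we can choose an $r$ that they neither evaluate nor return. They are then halting strings for $p^{(r)}$ with the same outputs, and $p^{(r)}$ agrees with $\tilde p$ at these outputs. By optimality, at most $b_k(\tilde p_i)$ halting strings for $\tilde p$ have length $k$ and output $i$. Summing their probabilities gives $1\le\sum_i\tilde p_i=1-\delta$, a contradiction. ∎

The excess in Theorem 7 cannot be replaced by zero, however fine the grid.

**Theorem 10.** *Let a generator produce $\lfloor X\rfloor$ exactly for every log-concave density, given the mode, the area and density evaluations. For every $\varepsilon>0$ there is a normal density with $f(\mu)\le\varepsilon$ on which $\mathbb ER>K(P)$.*

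*Proof.* Choose the variance so large that $f(\mu)\le\varepsilon$. Shift the mean until $P_0=2^{-k}$ for some integer $k$. If $\mathbb ER=K(P)$, then by Theorem 2 some halting string of length $k$ has output 0.

This run evaluates $f$ at finitely many points. Choose a smooth $\psi$ whose compact support avoids these points and $\mu$, with $\int\psi=0$ and $\int_0^1\psi<0$. For small $\delta>0$, the function $f+\delta\psi$ is a log-concave density with the same mode. The same string still returns 0, although cell 0 now has probability less than $2^{-k}$. This contradicts exactness. ∎

The gain over Theorem 1 lies in the randomness consumed. We have not optimized the constants $C$, and we do not claim that the expected number of evaluations is as small as 2 or 4. The algorithms have not been timed, and rounding errors are outside our model.
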